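# Efficient Non-Parametric Estimation of Geometric Anisotropy from Scattered Data in Random Fields of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random field is geometrically anisotropic if a volume-preserving linear map turns it into an isotropic field. We ask how much accuracy in estimating this map is lost because the law of the isotropic field is unknown. For one realization, sampled at Poisson sites in a growing cube of any dimension $d\ge2$, we prove that nothing is lost to first order. The field is assumed to be weakly dependent and different from white noise. It need not be Gaussian or differentiable, and it need not have moments or a likelihood. To each such field we attach an information per site $J\in(0,\infty]$, and we construct a single estimator whose error, for $N$ expected sites, is asymptotically normal with variance $1/(NJ)$. If $J$ is finite, the model in which the entire law of the field is known is locally asymptotically normal with the same information, so no estimator can do better. If $J$ is infinite, the error is $o_P(N^{-1/2})$. Confidence regions and an optimal test of isotropy follow. On a regular grid the conclusion fails: even a Matérn field observed on the whole lattice need not determine its anisotropy.

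## 1. Introduction

The direction and strength of anisotropy affect the interpolation of environmental data, the description of porous materials and the analysis of images. The usual model is geometric anisotropy, in which the observed field is a linear deformation of an isotropic one. The deformation has few parameters, whereas the isotropic field is an infinite-dimensional unknown. One can fit a parametric Gaussian model and risk misspecification, or use a non-parametric statistic and accept an unknown loss of accuracy.

Petrakis and Hristopulos (2012) take the second route. They study the gradient tensor estimator of Chorti and Hristopulos (2008) for differentiable Gaussian fields in the plane, and derive an approximate sampling distribution that does not involve the covariance function. The approximation omits the correlations between sites, and scattered data must first be interpolated, which biases the estimate. They leave higher dimensions and non-differentiable fields open.

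Other non-parametric methods use directional variograms (Guan et al., 2004; see Weller and Hoeting, 2016), level sets (Cabaña, 1987; Berzin, 2021; Azaïs et al., 2025) or local directions of greatest change (Baumhakel et al., 2026). These works give limit laws for particular statistics, without an optimality theory. Likelihood theory is available for parametrized Gaussian models, on growing domains (Mardia and Marshall, 1984; Bachoc, 2014) and on fixed domains (arXiv:2612.19977). To our knowledge, no estimator of anisotropy has been proved efficient when the radial covariance is unrestricted, even for Gaussian fields.

We show that for randomly scattered sites the two aims are compatible. One estimator, which uses no model and no interpolation, is asymptotically as accurate as the best procedure that is given *all* finite-dimensional distributions of the isotropic field. This is adaptive estimation in the sense of Stone (1975) and Bickel (1982). The closest analogue for independent data is the estimation of the shape matrix of an elliptical distribution (Bickel, 1982; Hallin et al., 2006). Here there is only one dependent realization, and its likelihood is not assumed to exist.

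The proof starts from the fact that a Poisson pattern is invariant under volume-preserving linear maps. Changing the anisotropy is therefore equivalent to moving the sites while keeping the observed values. Derivatives can then be taken on test functions, so the field needs no regularity. For the lower bound, we regard an arbitrary statistic of the whole sample as a local statistic of a much larger sample.

We borrow several ideas. The variational definition of information follows Huber (1981) and its extension to group models by Ruckdeschel (2010). Adaptation through a growing set of moment conditions appears in Newey (1988). The variance inequality in Lemma 1(a) follows Bradley (1992). That Poisson sampling removes aliasing goes back to Shapiro and Silverman (1960).

Section 2 sets out the model. Section 3 constructs the estimator and gives its sampling distribution, and Section 4 establishes its efficiency. Section 5 treats confidence regions and the isotropy test. Section 6 considers standard models and gridded data, and Section 7 discusses the scope of the results. The longer proofs are in the Appendices.

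## 2. Preliminaries

### 2.1 Model and Notation

Let $d\ge2$. Let $\mathcal S$ be the space of symmetric traceless $d\times d$ matrices, with inner product $\langle H,H'\rangle=\operatorname{tr}(HH')$ and norm $|H|$. It has dimension $q=d(d+1)/2-1$, and we fix an orthonormal basis $E_1,\dots,E_q$. Let $\mathcal P$ be the set of symmetric positive definite matrices of determinant one. The letter $Q$ denotes an orthogonal matrix, and $dQ$ is the Haar probability measure on $O(d)$. Constants $c,C$ may depend on the field and on the true anisotropy.

Let $Z$ be a real random field on $\mathbb R^d$ whose law is invariant under translations and under $O(d)$. We require its finite-dimensional distributions to depend measurably on the sites, which allows a nugget effect. The observed field is

$$X(s)=Z(As),\qquad A\in\mathcal P,\qquad V=A^2. \tag{1}$$

The parameter is $V$. Any matrix $B$ with $B^tB=V$ gives the same law as $A$. For Gaussian fields, (1) says that the covariance has the form $\varphi(x^tVx)$. We measure the error of an estimate $\hat V\in\mathcal P$ by

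$$e(\hat V,V)=\tfrac12\log\big(A^{-1}\hat VA^{-1}\big)\in\mathcal S. \tag{2}$$

The sites form a Poisson process $\Pi$ independent of $Z$, with the unit of length chosen so that its intensity is one. Put $W_n=[-n/2,n/2]^d$ and $N=n^d$. The data are

$$\Xi=\{(s,X(s)):s\in\Pi\cap W_n\}.$$

A *configuration* $\eta$ is a locally finite set of sites $s$, each carrying a value $y$. We write $B\eta$ and $\eta-x$ for the configurations obtained by moving the sites and keeping the values. Let

$$\Phi=\{(s,Z(s)):s\in\Pi\}.$$

This process is stationary and isotropic. Since $A\Pi$ has the law of $\Pi$, **the data have the law of $A^{-1}\Phi$ restricted to $W_n$.**

### 2.2 Assumptions

We call $Z$ *white noise* if $Z(s_1),\dots,Z(s_m)$ are independent for every $m$ and almost every $(s_1,\dots,s_m)$. In that case the law of the data does not depend on $V$.

**Assumption M.** There are a constant $C_0$ and functions $\rho(r)\downarrow0$ and $\alpha(r)\ge0$ with the following property. Let $U,U'$ be Borel sets at distance at least $r\ge1$ whose union has diameter at most $L<\infty$. Then, for bounded functions $F$ of $\Phi|_U$ and $G$ of $\Phi|_{U'}$,

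$$|\operatorname{Cov}(F,G)|\le\rho(r)\operatorname{sd}(F)\operatorname{sd}(G)+L^{C_0}\alpha(r)\|F\|_\infty\|G\|_\infty. \tag{3}$$

Moreover, one of the following holds:

- (M1) $\alpha\equiv0$;
- (M2) $\rho(r)=O(r^{-\delta})$ for some $\delta>0$, and $\alpha(r)=O(r^{-p})$ for every $p$.

Condition (M1) is interlaced $\rho$-mixing with no rate, and (M2) includes rapid strong mixing. Section 6 verifies the assumption for standard models. **Throughout Sections 2–5, Assumption M holds and $Z$ is not white noise.**

**Lemma 1 (Sums over separated sets).** *Let $r\to\infty$. For each $r$, let $F_1,\dots,F_m$ be bounded functions of the restrictions of $\Phi$ to bounded sets at mutual distances at least $r$. Under (M2), suppose that $m$, $\max_j\|F_j\|_\infty$ and the diameter of the union are at most a fixed power of $r$.*

*(a) We have $\operatorname{Var}\sum F_j=(1+O(\rho(r)))\sum\operatorname{Var}F_j$, up to a negligible term, meaning one that is zero under (M1) and $O(r^{-p})$ for every $p$ under (M2).*

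*(b) If $\mathbb EF_j=0$, $\max_j\|F_j\|_\infty\to0$ and $\sum\operatorname{Var}F_j\to\vartheta<\infty$, then $\sum F_j\Rightarrow\mathcal N(0,\vartheta)$.*

### 2.3 Local Statistics

A measurable function $g(\eta)$ is *local with range $r$* if it depends only on the part of $\eta$ in $\{|s|\le r\}$. We write $g\circ B$ for $\eta\mapsto g(B\eta)$, and

$$\sigma_U^2(g)=\frac1{|U|}\operatorname{Var}\int_Ug(\Phi-x)\,dx.$$

**Lemma 2 (Asymptotic variance).** *Let $D$ be a centred parallelepiped of unit volume, and let $\kappa=1/(2d+2)$. The following hold for local $g$ with $|g|\le1$, and the error terms are uniform in $g$.*

*(a) Fix $p$. If $r$ is large, $g$ has range $r$ and $\operatorname{diam}U\le r^p$, then $\operatorname{Var}\int_Ug(\Phi-x)\,dx\le Cr^d|U|+1$. Under (M1), $U$ may be any bounded set.*

*(b) As $L\to\infty$, $\sigma_{LD'}(g)$ has a limit $\sigma(g)$, the same for all convex bodies $D'$. If $g$ has range $\ell^\kappa$ and $\ell\to\infty$, then*
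$$\sigma_{\ell D}(g)=(1+o(1))\,\sigma(g)+O(\ell^{-1/4}).$$

*(c) If $g$ depends only on the configuration in $(n+C)D$ and $n\to\infty$, then*
$$\sigma^2(g)\le(1+o(1))\,n^d\operatorname{Var}g(\Phi)+o(1).$$

Lemmas 1 and 2 are proved in Appendix A. By (b), $\sigma$ is a Hilbert seminorm on bounded local functions. Taking $D'$ to be a ball shows that $\sigma(g\circ Q)=\sigma(g)$. Since $\sigma_{\ell D}(g)\le\ell^{d/2}\operatorname{sd}g(\Phi)$, part (b) also gives, for functions with a common range and a common bound,

$$g_j(\Phi)\to g(\Phi)\ \text{in probability}\quad\Longrightarrow\quad\sigma(g_j-g)\to0. \tag{4}$$

For $f\in C_c^\infty(\mathbb R^{d+1})$ put $\eta(f)=\sum_{(s,y)\in\eta}f(s,y)$. Let $\mathcal G$ be the linear span of the functions $\cos\eta(f)$ and $\sin\eta(f)$. It is an algebra that contains the constants, generates the $\sigma$-field of configurations, and is stable under $g\mapsto g\circ B$. For $g\in\mathcal G$ the map $B\mapsto\mathbb Eg(B\Phi)$ is smooth on invertible matrices, whatever the law of $Z$, because Poisson counts have all moments. Define $\beta(g)\in\mathcal S$ by

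$$\langle\beta(g),H\rangle=\frac d{dt}\mathbb Eg(e^{tH}\Phi)\Big|_{t=0},\qquad H\in\mathcal S. \tag{5}$$

Isotropy gives $\beta(g\circ Q)=Q^t\beta(g)Q$.

**Lemma 3 (Identifiability).** *(a) If $\det B=1$ and $B\Phi$ is isotropic, then $B$ is orthogonal. (b) If $H\in\mathcal S$ and $\langle\beta(g),H\rangle=0$ for all $g\in\mathcal G$, then $H=0$.*

For the proof, see Appendix B.

## 3. Sampling Distribution of the Anisotropy Estimator

### 3.1 Information and Tensor Statistics

We define the *information per site* by

$$J=\sup_{g\in\mathcal G}\{2|\beta(g)|-\sigma^2(g)\}. \tag{6}$$

It depends on the law of $Z$ but not on $V$. Lemma 3(b) gives $J>0$. If $J<\infty$, rescaling $g$ shows that $|\beta(g)|\le\sqrt J\,\sigma(g)$.

Fix a countable family in $C_c^\infty(\mathbb R^{d+1})$ such that every element of that space is a $C^1$ limit of members supported in a common compact set. List the corresponding functions $\cos\eta(f)$ and $\sin\eta(f)$ as $g_1,g_2,\dots$. In place of the gradient tensor we use the $\mathcal S$-valued statistics

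$$\psi[g,E](\eta)=\int_{O(d)}Q^tEQ\;g(Q\eta)\,dQ. \tag{7}$$

List the functions $\psi[g_j,E_i]$ as $\psi_1,\psi_2,\dots$, and let $\Psi$ be their span. Every $\psi\in\Psi$ satisfies $\psi(Q\eta)=Q\psi(\eta)Q^t$.

Conjugation by $O(d)$ fixes no non-zero element of $\mathcal S$, and the only linear maps of $\mathcal S$ that commute with it are scalars. Hence there are numbers $b(\psi)$ and $\sigma(\psi)$ such that, for all $H\in\mathcal S$,

$$\mathbb E\psi(\Phi)=0,\qquad \frac d{dt}\mathbb E\psi(e^{tH}\Phi)\Big|_{t=0}=b(\psi)H,\qquad \sigma(\langle H,\psi\rangle)=\sigma(\psi)|H|. \tag{8}$$

The first identity holds for every isotropic law, so these statistics give estimating equations that need no model. The next lemma shows that they retain all the information.

**Lemma 4 (Tensor statistics suffice).** $J=\sup_{\psi\in\Psi}\{2b(\psi)-\sigma^2(\psi)\}$.

*Proof.* Riemann sums for (7) approximate $\langle E_1,\psi\rangle$ by elements of $\mathcal G$. Along them $\beta$ converges to $b(\psi)E_1$, and $\sigma$ converges by (4). So the supremum is at most $J$.

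Conversely, by (4) and dominated convergence in (5), we may restrict (6) to the span of the $g_j$. Take such a $g$ with $\beta(g)\ne0$. Put $E=\beta(g)/|\beta(g)|$ and $\psi=q\,\psi[g,E]\in\Psi$. By Schur orthogonality, the functions $Q\mapsto\sqrt q\,\langle Q^tEQ,E_i\rangle$ are orthonormal in $L^2(dQ)$. Therefore

$$b(\psi)H=q\,|\beta(g)|\int Q^tEQ\,\langle Q^tEQ,H\rangle\,dQ=|\beta(g)|\,H.$$

Let $U$ be a centred ball, and let $Y_Q$ be the centred version of $\int_Ug(Q(\Phi-x))\,dx$. Its variance does not depend on $Q$. Apply Bessel's inequality to $Q\mapsto Y_Q$ and take expectations. This gives $\sum_i\sigma_U^2(\langle E_i,\psi\rangle)\le q\,\sigma_U^2(g)$. Letting $U$ grow, we obtain $\sigma(\psi)\le\sigma(g)$. ∎

### 3.2 Construction of the Estimator

List the contrasts $g_j-g_j\circ Q$, with $Q$ in a countable dense subset of $O(d)$, as $\gamma_1,\gamma_2,\dots$. Let $k_n$ be the largest $k\le\log n$ such that every $f$ entering $\psi_1,\dots,\psi_k,\gamma_1,\dots,\gamma_k$ has support radius and $C^{d^2+2}$ norm at most $\log n$. Then $k_n\to\infty$. Put $W'=W_{n-\sqrt n}$ and

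$$M(g;B,U)=\frac1{|U|}\int_Ug\big(B(\Xi-x)\big)\,dx,\qquad M(g;B)=M(g;B,W').$$

**Initial estimate.** Let $\tilde A$ be a measurable minimizer over $B\in\mathcal P$ of

$$\max_{k\le k_n}|M(\gamma_k;B)|+N^{-1/3}|B|. \tag{9}$$

**Weights.** Let $U_1,\dots,U_m$ be the cubes of a grid of mesh $\ell=n^{1/10}$ that lie in $W'$. For $j,k\le k_n$ set

$$\hat b_k=\frac d{dt}\big\langle E_1,M(\psi_k;e^{tE_1}\tilde A)\big\rangle\Big|_{t=0},$$

$$\hat\Sigma_{jk}=\frac{\ell^d}m\sum_{i=1}^m\big\langle E_1,M(\psi_j;\tilde A,U_i)\big\rangle\big\langle E_1,M(\psi_k;\tilde A,U_i)\big\rangle,$$

$$\hat w=\big(\hat\Sigma+I/\log n\big)^{-1}\hat b,\qquad \hat J=\hat b^t\hat w,\qquad \hat\psi=\sum_k\hat w_k\psi_k.$$

**Correction.** Set $\hat V=\tilde A^2$ if $\hat J=0$, and otherwise

$$\hat V=\tilde A\,\exp\!\big(-2M(\hat\psi;\tilde A)/\hat J\big)\,\tilde A. \tag{10}$$

None of these choices depends on the field or on its mixing coefficients.

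### 3.3 Limit Distribution

**Theorem 1 (Sampling distribution).** *For every $V\in\mathcal P$, $\hat J\to J$ in probability.*

*(a) If $J<\infty$, then*
$$(N\hat J)^{1/2}\,e(\hat V,V)\Rightarrow\mathcal N(0,I_q).$$

*(b) If $J=\infty$, then $\sqrt N\,e(\hat V,V)\to0$ in probability. The sequence $(N\hat J)^{1/2}e(\hat V,V)$ is tight, and each of its limit laws is $\mathcal N(0,\vartheta I_q)$ with $0\le\vartheta\le1$.*

Appendix C contains the proof.

## 4. Efficiency Relative to a Known Law

Suppose now that the law of $Z$ is known, so that $V$ is the only parameter. For $h\in\mathcal S$, let $P_{n,h}$ be the law of the data at the parameter value $Ae^{2h/\sqrt N}A$. The number $J$ was defined through smooth statistics of bounded range. We first show that it limits all statistics of the sample.

**Lemma 5 (Information inequality).** *Let $J<\infty$ and fix $h$. Write $\mathbb E_t$ and $\operatorname{sd}_t$ for the mean and standard deviation under $P_{n,th}$. Uniformly over measurable functions $T$ of the data with $|T|\le1$, and over $0\le t<t'\le1$,*

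$$|\mathbb E_{t'}T-\mathbb E_tT|\le\sqrt J\,|h|\int_t^{t'}\operatorname{sd}_u(T)\,du+o(1). \tag{11}$$

*Proof.* Put $H=h/\sqrt N$. For $g\in\mathcal G$, the derivative of $\mathbb Eg(e^{-uH}\Phi)$ in $u$ is $-\langle\beta(g\circ e^{-uH}),H\rangle$. Hence

$$\big|\mathbb Eg(e^{-t'H}\Phi)-\mathbb Eg(e^{-tH}\Phi)\big|\le\sqrt J\,|H|\int_t^{t'}\sigma(g\circ e^{-uH})\,du. \tag{12}$$

This extends to every bounded local $g$. To see this, let $\nu_u$ be the law of $e^{-uH}\Phi$ and put $\nu=\nu_t+\nu_{t'}+\int_t^{t'}\nu_u\,du$. By the functional monotone class theorem, $g$ is an $L^2(\nu)$ limit of elements of $\mathcal G$ with a common range. Composing them with polynomial approximations of a truncation makes them uniformly bounded, and a subsequence converges $\nu$-almost everywhere. Now (4) and dominated convergence give (12) for $g$.

Apply (12) to $g(\eta)=T((A^{-1}\eta)|_{W_n})$. Then $g(e^{-uH}\Phi)$ has the law of $T$ under $P_{n,uh}$. With $D=AW_1$, it depends only on $\Phi$ in $e^{uH}nD$, which lies in $(n+C)D$ because $n|H|$ is bounded. Lemma 2(c) gives

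$$\sigma(g\circ e^{-uH})\le(1+o(1))\sqrt N\operatorname{sd}_u(T)+o(1),$$

and (11) follows. ∎

The linear part of our estimator asymptotically attains equality in (11). This is enough to determine the likelihood ratio. Below, $dP_{n,h}/dP_{n,0}$ is the density of the absolutely continuous part.

**Theorem 2 (Efficiency).** *Let $J<\infty$. There are statistics $\Delta_n$ such that, under $P_{n,0}$ and for every $h\in\mathcal S$, we have $\Delta_n\Rightarrow\mathcal N(0,JI_q)$ and*

$$\log\frac{dP_{n,h}}{dP_{n,0}}=\langle h,\Delta_n\rangle-\tfrac12J|h|^2+o_P(1),\qquad \sqrt N\,e(\hat V,V)=\frac{\Delta_n}J+o_P(1). \tag{13}$$

*Let $\mathcal L\ge0$ be bounded, continuous and non-decreasing, and let $G\sim\mathcal N(0,I_q)$. Then any estimators $V_n$, including those that use the law of $Z$, satisfy*

$$\sup_{\mathcal H\subset\mathcal S\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\ \mathbb E_{n,h}\,\mathcal L\big(|\sqrt N\,e(V_n,V)-h|\big)\ \ge\ \mathbb E\,\mathcal L\big(|G|/\sqrt J\big). \tag{14}$$

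*The risk of $\hat V$ converges to the right-hand side for every $h$.*

This theorem is proved in Appendix D.

## 5. Confidence Regions and Test of Isotropy

Let $\chi^2_{q,p}$ be the $p$-quantile of the chi-square law with $q$ degrees of freedom, and put

$$\mathcal C_p=\{V\in\mathcal P:\ N\hat J\,|e(\hat V,V)|^2\le\chi^2_{q,p}\}.$$

**Corollary 1 (Coverage and power).** *The asymptotic coverage of $\mathcal C_p$ is at least $p$, and equals $p$ if $J<\infty$. The test that rejects isotropy when $I\notin\mathcal C_p$ is consistent against every $V\ne I$. If $J<\infty$, its local power is that of a non-central $\chi^2_q$ statistic with parameter $J|h|^2$. No test of the same asymptotic level has greater minimum limiting power on a sphere $|h|=\mathrm{const}$, even if it uses the law of $Z$.*

*Proof.* Coverage and consistency follow from Theorem 1. By (13), the local experiments converge to the Gaussian shift $\mathcal N(h,J^{-1}I_q)$, and our test converges to the chi-square test, which is maximin on spheres in that experiment. ∎

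In the plane, $V$ has eigenvalues $R$ and $1/R$, where $R$ is the anisotropy ratio, and its principal axis makes an angle $\theta$ with the reference axis. Then $|e(\hat V,V)|^2=\lambda^2/2$, where

$$\cosh\lambda=\tfrac12\operatorname{tr}(V^{-1}\hat V)=\frac{(\hat R^2+1)(R^2+1)-(\hat R^2-1)(R^2-1)\cos2(\hat\theta-\theta)}{4\hat RR}.$$

The region becomes

$$\tfrac12N\hat J\,\lambda^2\le-2\ln(1-p). \tag{15}$$

In the same variable, the non-parametric region of Petrakis and Hristopulos (2012, Section 4) is $N\sinh^2\lambda/\cosh2\lambda\le-2\ln(1-p)$. Their covariance-free formula is therefore asymptotically exact for every field with $J<\infty$, once it is centred at $\hat V$ and $N$ is replaced by the effective sample size $N\hat J/2$.

## 6. Application to Standard Models and Gridded Data

### 6.1 Standard Models

We write $K(x)$ for an isotropic covariance and $\tilde K(k)$ for its spectral density.

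**Proposition 1 (Admissible fields).** *Assumption M holds in each of the following cases.*

1. *The field $Z$ has a finite range of dependence.*
2. *It is Gaussian, with a continuous integrable covariance $K$ plus a nugget $\tau^2>0$.*
3. *It is Gaussian, $K$ is continuous and decays exponentially, and $\tilde K(k)\ge ce^{-t_0|k|^2}$ for some $c,t_0>0$.*
4. *It is Gaussian, $K$ is continuous and valid in every dimension, and $K(x)=O(|x|^{-d-\delta})$ for some $\delta>0$.*

*In case 2, $J<\infty$ if $K$ is $C^1$ off the origin and $\int|x|^2|\nabla K|^2<\infty$. In cases 2–4, $J<\infty$ if $\tilde K$ is $C^1$ and $|k||\nabla\tilde K|\le C\tilde K$. All these conclusions persist when $Z(s)$ is replaced by a measurable function of $Z(s)$.*

Appendix E gives the proof. The list contains Gaussian fields with spherical, Matérn, squared exponential, powered exponential and short-range rational quadratic covariances. It also contains their lognormal, censored and indicator transforms, and Boolean models with bounded grains. For Matérn fields and all their transforms, $J$ is finite, with or without a nugget.

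### 6.2 Gridded Data

A regular lattice is convenient for estimating derivatives. However, it is not invariant under linear deformations, and the preceding results fail on it.

**Theorem 3 (Failure on a grid).** *Let $\varphi(|x|^2)$ be a Matérn covariance. For Lebesgue-almost every $V\in\mathcal P$, the following hold.*

*(a) Every neighbourhood of $V$ contains a set of matrices $V'\in\mathcal P$ of positive measure, each admitting a covariance $\varphi_*(|x|^2)$ as in case 3 of Proposition 1 such that*
$$\varphi_*(z^tV'z)=\varphi(z^tVz)\qquad\text{for all }z\in\mathbb Z^d.$$
*The two centred Gaussian fields thus have the same law on $\mathbb Z^d$.*

*(b) There is $p>0$ with the following property. If $V_n\in\mathcal P$ and $|V_n-V|\le(\log n)^{-p}$, there are strictly decreasing covariance profiles $\varphi_n$ such that the Gaussian laws on $\mathbb Z^d\cap W_n$ under $(\varphi,V)$ and $(\varphi_n,V_n)$ have total variation distance tending to zero.*

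The proof is in Appendix F. On a grid, therefore, the anisotropy is not identifiable in our class. Restricting attention to decreasing covariances still allows no uniform rate better than a power of $1/\log N$.

## 7. Discussion and Conclusions

For a weakly dependent field sampled at Poisson sites, knowledge of the law gives no first-order advantage in estimating geometric anisotropy. The limiting error distribution depends on the field through the single number $J$, which can be estimated from the same realization. This provides a non-parametric sampling theory that includes higher dimensions, rough fields and non-Gaussian data.

The proofs of Theorems 1 and 2 use the Poisson property only for the representation of the data as $A^{-1}\Phi$, the finiteness of the moments of counts, and Lemma 3. They therefore also cover linearly deformed point patterns (Møller and Toftaker, 2014). There $\Phi$ may be any stationary isotropic marked point process that satisfies Assumption M, has counts with finite moments of all orders, and whose law is preserved by no non-orthogonal map of determinant one.

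The results have limits. They are asymptotic for each fixed law, and we claim no uniformity over laws. When $J=\infty$, a procedure that knows the law may converge faster than ours, although both are faster than $N^{-1/2}$. The tuning sequences were chosen for the proofs, and we have not studied finite-sample performance. Long-range dependence and fixed-domain asymptotics remain open.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1(a).** Let $\epsilon_j$ be independent fair signs. Put $S=\sum F_j$ and $S_\pm=\sum_{\epsilon_j=\pm1}F_j$. For fixed signs, (3) gives

$$4|\operatorname{Cov}(S_+,S_-)|\le\rho(r)\{\operatorname{Var}S+\operatorname{Var}(S_+-S_-)\}$$

up to a negligible term. Averaged over the signs, $4\operatorname{Cov}(S_+,S_-)$ becomes $\operatorname{Var}S-\sum\operatorname{Var}F_j$, and $\operatorname{Var}(S_+-S_-)$ becomes $\sum\operatorname{Var}F_j$. The claim follows.

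**Lemma 1(b).** Let $\chi(t)=\mathbb Ee^{itS}$ and $z_\pm=\mathbb E[e^{itS_\pm}\mid\epsilon]$. By (3), $\chi(t)=z_+z_-+o(1)$ uniformly in the signs.

Changing $\epsilon_j$ changes $z_\pm$ by $\pm\mathbb E[e^{itS'}(e^{itF_j}-1)]$, where $S'$ does not involve $F_j$. By (3) and $\mathbb EF_j=0$, this is $O(\rho(r)\operatorname{sd}F_j+\operatorname{Var}F_j)$ up to a negligible term. The sum of the squares of these changes tends to zero. By the Efron–Stein inequality, $z_\pm-\mathbb Ez_\pm\to0$ in $L^2$.

Part (a), applied to the $F_j^2$, shows that $\sum F_j^2\to\vartheta$ in probability. Hence

$$\mathbb Ez_\pm=\mathbb E\Big[e^{itS/2}\prod_j\cos(tF_j/2)\Big]=\chi(t/2)e^{-\vartheta t^2/8}+o(1).$$

Thus $\chi(t)=\chi(t/2)^2e^{-\vartheta t^2/4}+o(1)$. Iterating a fixed number $k$ of times gives

$$\chi(t)=\chi(2^{-k}t)^{2^k}e^{-\vartheta t^2(1-2^{-k})/2}+o(1).$$

The first factor differs from $1$ by at most $2^{-k}t^2\operatorname{Var}S$. Let $r\to\infty$ and then $k\to\infty$. ∎

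**Lemma 2(a).** Partition space into cubes of side $3r$, coloured by parity with $2^d$ colours. The integrals over cubes of one colour depend on sets at mutual distances at least $r$. The integral over a cube $\Gamma$ is at most $|U\cap\Gamma|$ in absolute value, and $\sum_\Gamma|U\cap\Gamma|^2\le(3r)^d|U|$. Apply Lemma 1(a) to each colour.

**Lemma 2(b).** Put $r=\ell^\kappa$ and let $L\ge\ell^2$. Under (M2), suppose first that $L\le\ell^{10}$. Arrange translates of $\ell D$ periodically with gaps of width $3r$, and keep those inside $LD'$. The rest of $LD'$ has relative volume $O(r/\ell)$. By (a), the integral over the rest has variance at most $C(r^{d+1}/\ell)|LD'|=C\ell^{-1/2}|LD'|$. Applying Lemma 1(a) to the blocks, we get

$$|\sigma_{LD'}(g)-\sigma_{\ell D}(g)|\le\varepsilon_\ell\,\sigma_{\ell D}(g)+C\ell^{-1/4},\qquad \varepsilon_\ell=C\{\rho(\ell^\kappa)+\ell^{-1/2}\}. \tag{A-1}$$

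Under (M2), iterate (A-1) with $D'=D$ along $\ell_j=\ell^{2^j}$, and finish with one step to $LD'$, where $\ell_j^2\le L<\ell_j^4$. Since $\sum_j\varepsilon_{\ell_j}\to0$ and $\sum_j\ell_j^{-1/4}=O(\ell^{-1/4})$, (A-1) holds for all $L\ge\ell^2$ with a new $\varepsilon_\ell\to0$.

In both cases, one choice of $\ell$ shows that $\sigma_{LD}(g)$ is bounded in $L$. Letting $L\to\infty$ and then $\ell\to\infty$ shows that the limit exists and does not depend on $D'$. Letting only $L\to\infty$ gives the stated estimate.

**Lemma 2(c).** Put $n'=n+\sqrt n$, $j=\lceil n^{1/\kappa}\rceil$ and $\ell=jn'$. Then $g$ has range $\ell^\kappa$ for large $n$. Tile $\ell D$ by $j^d$ translates $z+n'D$, so that

$$\int_{\ell D}g(\Phi-x)\,dx=\int_{n'D}\sum_zg(\Phi-x-z)\,dx.$$

For each $x$ the summands depend on sets at mutual distances at least $c\sqrt n$. By Lemma 1(a), their sum has variance $(1+o(1))j^d\operatorname{Var}g(\Phi)$ up to a negligible term. Minkowski's inequality gives $\sigma_{\ell D}^2(g)\le(1+o(1))n^d\operatorname{Var}g(\Phi)+o(1)$. Now use (b), noting that $n^{d/2}\ell^{-1/4}\to0$. ∎

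## Appendix B: Proof of Lemma 3

We claim that a matrix of determinant $\pm1$ that preserves the law of $\Phi$ is orthogonal. Otherwise, by polar decomposition, some $e^H$ with $0\ne H\in\mathcal S$ preserves the law, and so do its integer powers. Let $v$ be an eigenvector for the largest eigenvalue $\lambda_1>0$ of $H$.

Let $U,U'$ be bounded sets separated by a slab orthogonal to $v$. The distance between $e^{jH}U$ and $e^{jH}U'$ and the diameter of their union are both of order $e^{j\lambda_1}$. Invariance and (3), with $j\to\infty$, show that $\Phi|_U$ and $\Phi|_{U'}$ are independent. By isotropy this holds for slabs of any orientation. Consequently the restrictions of $\Phi$ to small cubes $U_1,\dots,U_m$ around distinct points are mutually independent.

The moment formula for the Poisson process then gives, for bounded measurable $u_1,\dots,u_m$,

$$\int_{U_1\times\dots\times U_m}\mathbb E\prod_iu_i(Z(s_i))\,ds=\prod_i|U_i|\,\mathbb Eu_i(Z(0)).$$

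Lebesgue differentiation, applied to a countable determining family of the $u_i$, shows that $Z$ is white noise. This contradiction proves the claim.

(a) Each $B^{-1}QB$ preserves the law of $\Phi$ and so is orthogonal. Thus $BB^t$ commutes with every $Q$, and $BB^t=I$.

(b) The derivative of $\mathbb Eg(e^{tH}\Phi)$ is $\langle\beta(g\circ e^{tH}),H\rangle=0$ for all $t$ and all $g\in\mathcal G$. So $e^H$ preserves the law, and $H=0$. ∎

## Appendix C: Proof of Theorem 1

Write $O^*(x)$ for a quantity that is $O_P(N^\varepsilon x)$ for every $\varepsilon>0$, uniformly over indices up to $k_n$. Realize the data as $(A^{-1}\Phi)|_{W_n}$, and put $D=AW_1$.

**Step 1: uniform approximation.** Let $g$ be $\gamma_k$ or an entry of $\psi_k$, with $k\le k_n$. Let $B$ range over a compact set $\mathcal K$ of invertible matrices. For large $n$ and $U\subset W'$ there is no boundary effect, and

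$$M(g;B,U)=\frac1{|U|}\int_{AU}g\big(BA^{-1}(\Phi-x)\big)\,dx. \tag{C-1}$$

The $B$-derivatives of $g(BA^{-1}\eta)$ of order at most $d^2+2$ have range $O(\log n)$. They are bounded by a fixed power of $(1+\#)\log n$, where $\#$ counts the sites within that range. Truncating them at $N^\varepsilon$ therefore changes them by $O(N^{-p})$ in $L^2$, for every $p$.

Lemma 2(a) with $r=N^\varepsilon$ now bounds the variance of each such derivative of $M(g;B)$ by $CN^{-1+(d+2)\varepsilon}$. On a ball in $\mathbb R^{d^2}$ the $C^2$ norm is bounded by the Sobolev norm of order $d^2+2$. Covering $\mathcal K$ by finitely many balls, we obtain

$$\|M(g;\cdot)-\mathbb EM(g;\cdot)\|_{C^2(\mathcal K)}=O^*(N^{-1/2}),\qquad \|\mathbb EM(g;\cdot)\|_{C^2(\mathcal K)}=O^*(1). \tag{C-2}$$

**Step 2: the initial estimate.** Let $\mu_k(B)=\mathbb E\gamma_k(BA^{-1}\Phi)$, so that $\mu_k(A)=0$. If all $\mu_k$ vanish at $B\in\mathcal P$, then $BA^{-1}\Phi$ is isotropic, and $B=A$ by Lemma 3(a).

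If $\langle\beta(\gamma_k),H\rangle=0$ for all $k$, then $\langle\beta(g),H\rangle=\langle\beta(g),QHQ^t\rangle$ for all $g\in\mathcal G$ and all $Q$. The average over $Q$ is zero, so $H=0$ by Lemma 3(b). Hence finitely many $\beta(\gamma_k)$ span $\mathcal S$.

For $B\in\mathcal P$ near $A$, write $BA^{-1}=e^HQ$. Then $|H|\asymp|B-A|$ and $\mu_k(B)=\langle\beta(\gamma_k),H\rangle+O(|H|^2)$. By compactness, each compact subset of $\mathcal P$ therefore admits $k_0$ and $c>0$ such that, on that subset,

$$\max_{k\le k_0}|\mu_k(B)|\ge c|B-A|. \tag{C-3}$$

By (C-2), the criterion (9) at $A$ equals $N^{-1/3}(|A|+o_P(1))$. So $|\tilde A|\le|A|+1$ with probability tending to one, which confines $\tilde A$ to a compact subset of $\mathcal P$. Then (C-2) and (C-3) give $\tilde A-A=O_P(N^{-1/3})$.

**Step 3: the weights.** Let $b=(b(\psi_k))_{k\le k_n}$. For a vector $w$ put $\psi_w=\sum w_k\psi_k$, and define $\Sigma$ by $w^t\Sigma w=\sigma^2_{\ell D}(\langle E_1,\psi_w\rangle)$. By (8) and (C-2), $\hat b-b=O^*(N^{-1/3})$.

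By the pathwise derivative bounds of Step 1, replacing $\tilde A$ by $A$ changes $\hat\Sigma$ by $O^*(\ell^dN^{-1/3})=O^*(N^{-7/30})$. After this replacement its mean is $\Sigma$, because $\mathbb E\psi_k(\Phi)=0$. Colouring the cubes $U_i$ and using Lemma 1(a) shows that its entries have variance $O(\ell^{2d}/m)=O(N^{-7/10})$. Put

$$w_n=(\Sigma+I/\log n)^{-1}b,\qquad \psi^{(n)}=\psi_{w_n},\qquad J_n=b^tw_n=b(\psi^{(n)}).$$

The inverse matrices have norm at most $\log n$. Hence $|w_n|$ and $J_n$ are $O^*(1)$, and

$$|\hat w-w_n|+|\hat J-J_n|=O^*(N^{-1/5}). \tag{C-4}$$

**Step 4: convergence of the information.** We have

$$J_n=\max_w\{2b^tw-w^t(\Sigma+I/\log n)w\}.$$

Inserting a fixed $w$ and using Lemma 4 gives $\liminf J_n\ge J>0$.

Next, $\|\psi_w\|_\infty\le|w|\sqrt{\log n}$, and $\psi_w$ has range $\log n\le\ell^\kappa$. By Lemma 2(b), $\sigma^2(\psi_w)\le(1+o(1))\,w^t(\Sigma+I/\log n)w$ uniformly in $w$. Therefore

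$$\vartheta_n:=\sigma^2(\psi^{(n)})/J_n\le1+o(1).$$

If $J<\infty$, Lemma 4 gives $J_n^2\le J\sigma^2(\psi^{(n)})$, that is, $J_n\le J\vartheta_n$. So $J_n\to J$ in all cases, and $\vartheta_n\to1$ when $J<\infty$. By (C-4), $\hat J\to J$ in probability.

**Step 5: linearization.** Write $\tilde A=Qe^HA$ with $H\in\mathcal S$, so that $H=O_P(N^{-1/3})$. Put $Y=M(\hat\psi;e^HA)/\hat J$. By equivariance, $M(\hat\psi;\tilde A)/\hat J=QYQ^t$. Since $\tilde A$ is symmetric, (10) becomes

$$\hat V=Ae^He^{-2Y}e^HA.$$

By (8) and (C-2), $M(\psi_k;e^HA)=M(\psi_k;A)+b_kH+O^*(N^{-2/3})$, where $M(\psi_k;A)=O^*(N^{-1/2})$. Also $\hat w^tb=\hat J+O^*(N^{-1/3})$. Thus

$$Y=H+M(\hat\psi;A)/\hat J+O^*(N^{-2/3}).$$

Since $e(\hat V,V)=H-Y+O(|H|^2+|Y|^2)$, (C-4) yields

$$\sqrt N\,e(\hat V,V)=\frac{\Delta_n}{J_n}+O^*(N^{-1/6}),\qquad \Delta_n:=-\sqrt N\,M(\psi^{(n)};A). \tag{C-5}$$

**Step 6: the normal limit.** Fix a unit $E\in\mathcal S$. By (C-1), $\langle E,\Delta_n\rangle/\sqrt{J_n}$ is a centred integral over $(n-\sqrt n)D$. Split this set into blocks as in the proof of Lemma 2(b), with $\ell=n^{1/10}$.

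The part outside the blocks has variance $O(\ell^{-1/2}\|\psi^{(n)}\|_\infty^2)\to0$. Each block term is bounded by $C\ell^dN^{-1/2}\|\psi^{(n)}\|_\infty\to0$. By Lemma 2(b) and (8), the block variances sum to $\vartheta_n+o(1)$.

Along any subsequence on which $\vartheta_n\to\vartheta$, Lemma 1(b) and the Cramér–Wold device give $\Delta_n/\sqrt{J_n}\Rightarrow\mathcal N(0,\vartheta I_q)$. Together with Step 4 and (C-5), this proves the theorem. ∎

## Appendix D: Proof of Theorem 2

Take $\Delta_n$ from (C-5). Its limit law under $P_{n,0}$ and the second relation in (13) were proved in Appendix C.

**Step 1: the law of $\Delta_n$ under alternatives.** Put $H=h/\sqrt N$. Under $P_{n,h}$, the statistic $M(\psi^{(n)};A)$ has the law of

$$\frac1{|W'|}\int_{e^HAW'}\psi^{(n)}\big(e^{-H}(\Phi-x)\big)\,dx.$$

The sets $e^HAW'$ and $AW'$ have equal volumes, and their symmetric difference has volume $O(\sqrt N)$. Replacing the first by the second makes a centred error, which is $O^*(N^{-3/4})$ by Lemma 2(a). The result is (C-1) with $B=e^{-H}A$. By (8) and (C-2), it differs from its value at $B=A$ by $-J_nH+O^*(N^{-1})$. Hence

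$$\Delta_n\Rightarrow\mathcal N(Jh,JI_q)\quad\text{under }P_{n,h}. \tag{D-1}$$

Fix $h\ne0$, and put $a=\sqrt J\,|h|$ and $Y=\langle h,\Delta_n\rangle/a$. Then $Y\Rightarrow\mathcal N(ta,1)$ under $P_{n,th}$. In what follows, $\delta$ is the reciprocal of a large integer and $t\in\{0,\delta,\dots,1-\delta\}$. Terms $o(1)$ refer to $n\to\infty$ with $\delta$ fixed, and are uniform in the statistic $T$.

**Step 2: a short increment.** For $|T|\le1$ and $u\in[t,t+\delta]$, applying (11) to $T$ and $T^2$ gives $|\operatorname{Var}_uT-\operatorname{Var}_tT|\le3a\delta+o(1)$. Inserting this in (11), we get for every bounded $T$

$$|\mathbb E_{t+\delta}T-\mathbb E_tT|\le a\delta\operatorname{sd}_t(T)+(C\delta^{3/2}+o(1))\|T\|_\infty. \tag{D-2}$$

Let $U_t$ be $Y-ta$ clipped to the interval $[-\delta^{-1/4},\delta^{-1/4}]$. By the normal limits,

$$\mathbb E_tU_t=o(1),\qquad \operatorname{Var}_tU_t\le1+o(1),\qquad \mathbb E_{t+\delta}U_t\ge a\delta-C\delta^2+o(1).$$

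For $|T|\le1$ and $\varepsilon=\delta^{1/8}$, the inequality $\sqrt v\le(1+v)/2$ gives

$$\operatorname{sd}_t(U_t+\varepsilon T)\le1+\varepsilon\,\mathbb E_t[U_tT]+\varepsilon^2/2+o(1).$$

Apply (D-2) to $U_t+\varepsilon T$. The leading terms $a\delta$ cancel, leaving

$$\varepsilon\,(\mathbb E_{t+\delta}T-\mathbb E_tT)\le a\delta\varepsilon\,\mathbb E_t[U_tT]+C\delta^{5/4}+o(1).$$

Divide by $\varepsilon$ and repeat with $-T$. Uniformly over $|T|\le1$, we obtain

$$\big|\mathbb E_{t+\delta}T-\mathbb E_t[T(1+a\delta U_t)]\big|\le C\delta^{9/8}+o(1). \tag{D-3}$$

**Step 3: summing the increments.** Let $\Lambda_t=\exp(taY-t^2a^2/2)$, fix $y_0>0$, and for $|T|\le1$ put

$$F(t)=\mathbb E_t\big[T\,\mathbf 1\{|Y|\le y_0\}\,\Lambda_1/\Lambda_t\big].$$

On $\{|Y|\le y_0\}$ the ratio $\Lambda_1/\Lambda_t$ is bounded, and for small $\delta$ we have $\Lambda_{t+\delta}/\Lambda_t=1+a\delta U_t+O(\delta^2)$. Apply (D-3) to the integrand of $F(t+\delta)$. This gives $|F(t+\delta)-F(t)|\le C_{y_0}\delta^{9/8}+o(1)$.

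Sum the $1/\delta$ increments, let $n\to\infty$, and then let $\delta\to0$. The result is

$$\sup_{|T|\le1}\Big|\mathbb E_1\big[T\mathbf 1\{|Y|\le y_0\}\big]-\mathbb E_0\big[T\mathbf 1\{|Y|\le y_0\}\Lambda_1\big]\Big|\to0.$$

Hence $dP_{n,h}/dP_{n,0}-\Lambda_1\to0$ in $L^1(P_{n,0})$ on $\{|Y|\le y_0\}$. Since $Y$ is tight and $y_0$ is arbitrary, the first relation in (13) follows.

**Step 4: the risk bound.** The Hájek–Le Cam minimax theorem states that, in a locally asymptotically normal model with information $JI_q$, the local minimax risk for a symmetric quasi-convex loss is at least its expectation under $\mathcal N(0,J^{-1}I_q)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This is (14).

Finally, (13) implies contiguity, so its second relation also holds under $P_{n,h}$. By (D-1), $\sqrt N\,e(\hat V,V)-h\Rightarrow\mathcal N(0,J^{-1}I_q)$ under $P_{n,h}$. ∎

## Appendix E: Proof of Proposition 1

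For $F,G$ as in (3), the variables $\mathbb E[F\mid\Pi]$ and $\mathbb E[G\mid\Pi]$ are independent. Hence

$$\operatorname{Cov}(F,G)=\mathbb E\operatorname{Cov}(F,G\mid\Pi). \tag{E-1}$$

This settles case 1. Pointwise transformations preserve (3), because they only reduce the $\sigma$-fields. In the Gaussian cases we may take the mean to be zero.

**Case 2.** Write $Z(s)=Z_0(s)+\tau\zeta_s$, where $Z_0$ is a measurable field with covariance $K$ and the $\zeta_s$ are independent standard normal variables. Centre $F$ and $G$, and let $\bar F,\bar G$ be their averages over the $\zeta_s$. Given $\Pi$, these are smooth functions of finitely many values of $Z_0$, with $\partial_s\bar F=\tau^{-1}\mathbb E_\zeta[F\zeta_s]$.

Let $Z_t'=tZ_0+\sqrt{1-t^2}\,Z_0'$, where $Z_0'$ is an independent copy of $Z_0$. The Gaussian covariance identity and (E-1) give

$$\operatorname{Cov}(F,G)=\int_0^1\mathbb E\sum_{s\in\Pi\cap U}\ \sum_{s'\in\Pi\cap U'}K(s-s')\,\partial_s\bar F(Z_0)\,\partial_{s'}\bar G(Z_t')\,dt.$$

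Since $\mathbb E(\sum_su(s)\zeta_s)^2=\|u\|_{L^2(U)}^2$, the functional $u\mapsto\mathbb E[F\sum_su(s)\zeta_s\mid Z_0]$ is represented by some $v_F\in L^2(U)$ with $\|v_F\|^2\le\mathbb E[F^2\mid Z_0]$. Define $v_G$ in the same way from $Z_t'$.

The sites in $U$ and $U'$ are independent, so the integrand equals $\tau^{-2}\,\mathbb E\iint v_F(s)K(s-s')v_G(s')\,ds\,ds'$. Young's inequality gives (M1) with $\rho(r)=\tau^{-2}\int_{|x|\ge r}|K(x)|\,dx$.

**Cases 3 and 4.** In case 4, Schoenberg's theorem gives $K(x)=\int_{(0,\infty)}e^{-|x|^2/4t}\mu(dt)$ for a finite measure $\mu\ne0$. Thus $\tilde K(k)=\int(4\pi t)^{d/2}e^{-t|k|^2}\mu(dt)\ge ce^{-t_0|k|^2}$ for some $t_0$. The decay of $K$ gives $\mu((t,\infty))=O(t^{-(d+\delta)/2})$. Splitting the integral at $t=r$, we get, for large $r$, covariances $K_1,K_2$ with

$$K=K_1+K_2,\qquad |K_1(x)|\le Ce^{-c|x|}\ \ (|x|\ge r),\qquad \tilde K_2\le Cr^{-\delta/2}\tilde K. \tag{E-2}$$

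In case 3, (E-2) holds with $K_2=0$.

Let $m=\lceil r^{1/5}\rceil$. Outside an event of probability at most $CL^de^{-m}$, the sites $s_i$ in $U\cup U'$ are $e^{-m}$-separated and no unit ball contains more than $m$ of them. We claim that their covariance matrix $\mathbf K$ then satisfies

$$v^t\mathbf Kv\ge e^{-Cm^4}|v|^2. \tag{E-3}$$

Choose a real Schwartz function $\chi$ with compactly supported Fourier transform such that $\chi(0)=1$, $|\chi|\le1$, and $|\chi(x)|\le(1+|x|)^{-1}$ for $|x|\ge1$. Put

$$u_i(x)=\chi(x-s_i)^{4m^2}\prod_{0<|s_j-s_i|\le1}\frac{(x-s_j)\cdot(s_i-s_j)}{|s_i-s_j|^2}.$$

Then $u_i(s_i)=1$, and $u_i$ vanishes at the other sites within distance one. For $|x-s_i|\ge1$ we have $|u_i(x)|\le e^{m^2}(1+|x-s_i|)^{-3m^2}$. Bounding row and column sums shows that, for large $r$, the matrix $(u_i(s_j))$ is within $1/2$ of the identity in operator norm.

The function $u=\sum v_iu_i$ has spectrum in $\{|k|\le Cm^2\}$ and satisfies $\|u\|_{L^2}\le e^{Cm^2}|v|$. Fourier inversion and the Cauchy–Schwarz inequality give

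$$\tfrac12|v|^2\le\sum_jv_ju(s_j)\le C\Big(\int\frac{|\tilde u|^2}{\tilde K}\Big)^{1/2}(v^t\mathbf Kv)^{1/2}\le e^{Cm^4}|v|\,(v^t\mathbf Kv)^{1/2}.$$

This proves (E-3).

By (E-2) and (E-3), a linear combination of the values in $U$ and one of the values in $U'$ have correlation at most $Cme^{Cm^4-cr}+Cr^{-\delta/2}$. For jointly Gaussian vectors, the maximal correlation of arbitrary functions equals that of linear functions (Kolmogorov and Rozanov, 1960). Since $m^4=o(r)$, (E-1) gives (M2) with $\alpha(r)=Ce^{-m}$.

**Finiteness of $J$.** Let $|H|=1$ and $V_t=e^{2tH}$. Given the sites in $W_n$, the Gaussian Fisher information for $t$ is $\frac12\operatorname{tr}[(\mathbf K_t^{-1}\dot{\mathbf K}_t)^2]$. Under the first condition its mean is at most $\frac12\tau^{-4}N\int|x|^2|\nabla K|^2$. Under the second, $-C\mathbf K_t\le\dot{\mathbf K}_t\le C\mathbf K_t$, so its mean is at most $C^2N/2$.

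In either case the mean is at most $C_1N$. The classical Cramér–Rao inequality at $t=0$, applied to $\langle H,M(\psi;I)\rangle$, gives $b(\psi)^2\le C_1\sigma^2(\psi)$ as $n\to\infty$. So $J\le C_1$ by Lemma 4. A statistic of transformed values is also a statistic of the original values, so the same bound holds for transforms. ∎

## Appendix F: Proof of Theorem 3

Let $m=2d+1$. Call a positive definite matrix $V$ *$\gamma$-separated* if

$$|z^tVz-z'^tVz'|\ge\gamma(|z|+|z'|)^{-m}\qquad\text{for all }z\ne\pm z'\text{ in }\mathbb Z^d.$$

The matrix $zz^t-z'z'^t$ is a non-zero integer matrix, and $\sum(|z|+|z'|)^{-m}<\infty$. So within any bounded set, the matrices that are not $\gamma$-separated have measure $O(\gamma)$. Being separated for some $\gamma$ is invariant under scaling, so it holds almost everywhere on $\mathcal P$. By the Lebesgue density theorem, almost every $V\in\mathcal P$ is, for some $\gamma>0$, both $\gamma$-separated and a density point of the $\gamma$-separated matrices in $\mathcal P$. Fix such a $V$.

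(a) Let $V'\in\mathcal P$ be $\gamma$-separated and close to $V$, and put $u_z=z^tV'z$. For $z\ne0$, the distance from $u_z$ to every $u_{z'}$ with $z'\ne\pm z$ is at least $2w_z$, where $w_z=c|z|^{-m}$. Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Summing over one representative of each pair $\pm z\ne0$, define

$$\pi(u)=\sum_z\big[\varphi(z^tVz)-\varphi(u_z)\big]\,\chi\Big(\frac{u-u_z}{w_z}\Big),\qquad \varphi_*=\varphi+\pi.$$

The bumps have disjoint supports that avoid $0$. Hence $\varphi_*(z^tV'z)=\varphi(z^tVz)$ for all $z$.

The coefficients are at most $C|V-V'|e^{-c|z|}$. So each derivative of $x\mapsto\pi(|x|^2)$ is $O(|V-V'|e^{-c'|x|})$, and its Fourier transform is $O(|V-V'|(1+|k|)^{-2\nu-d})$, where $\nu$ is the Matérn smoothness. The Matérn spectral density is of exact order $(1+|k|)^{-2\nu-d}$. For $V'$ close to $V$, the Fourier transform of $\varphi_*(|x|^2)$ therefore lies between $1/2$ and $3/2$ times that density. Thus $\varphi_*(|x|^2)$ is a covariance as in case 3.

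(b) Use the same construction with $V'=V_n$, keeping only the lags $|z|\le\log^2n$ and using the common width $c(\log n)^{-2m}$. If $p>2m+4$, these bumps are disjoint, because $V$ is $\gamma$-separated.

Away from zero, the derivative $\dot\varphi$ is negative and changes by a bounded factor on unit intervals. Therefore $|\dot\pi|\le C(\log n)^{2m+4-p}|\dot\varphi|$, and $\varphi_n=\varphi+\pi$ is strictly decreasing for large $n$. The Fourier bound in (a) acquires a fixed power of $\log n$, so $\varphi_n$ is a covariance profile if $p$ is large enough.

The two lattice covariances agree at lags $|z|\le\log^2n$, and both are $O(e^{-c\log^2n})$ at the other lags. The difference of the covariance matrices thus tends to zero in Frobenius norm. The eigenvalues of the Matérn matrix are at least the minimum of its spectral density on $[-\pi,\pi]^d$, which is positive. The Kullback–Leibler divergence, and hence the total variation distance, tends to zero. ∎
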